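# A Short Proof of the Convergence Rate of Smooth-Threshold Estimators in the Partially Linear Functional Additive Model

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Hu, Feng, and Xue: in the partially linear functional additive model with a fixed number of components, the smooth-threshold estimator converges at the rate $n^{-r/(2r+1)}$. The proof applies one least squares inequality twice, and it also gives uniqueness of the estimator and consistent variable selection. The printed theorem is false if read literally, so we state the assumptions that its original proof uses tacitly. These are uniform identifiability, simple eigenvalues, smoothness up to the boundary, and normalized splines of sufficient order with about $n^{1/(2r+1)}$ knots. Several printed assumptions are dropped. We also show that the accompanying normality theorem needs a centering term.

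## 1. Introduction

When the predictor in a regression is a curve, such as an absorbance spectrum, it is usually summarized by its functional principal component (FPC) scores. Müller and Yao [1] let the response depend additively on these scores, and Zhu, Yao, and Zhang [2] studied the selection of the additive components. Hu, Feng, and Xue [3] and Wong, Li, and Zhu [4] included linear effects of scalar covariates, which gives the partially linear functional additive model.

Ueki [5] introduced the smooth-threshold estimating equation (SEE), which selects variables without numerical optimization. Hu, Feng, and Xue combined it with splines, and their main result [3, Theorem 1] is the rate $n^{-r/(2r+1)}$ for components with $r$ derivatives. Their argument seeks a local root by expanding the equation and examining its sign on a sphere. It assumes the desired rate for the initial estimator, for which it later refers to Zhao and Xue [6]. It also relies on Wang [7] for the size of the estimating function and on [2, Lemma 2] for the error in the scores.

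In this article we use the fact that the SEE is linear. On the selected variables it differs from the normal equations by a matrix of norm at most one, whereas the Gram matrix is of order $n$. One inequality therefore handles both the initial and the final estimator and proves that each exists and is unique. The inputs to this inequality come from second moments and the law of large numbers. We need no local root argument, entropy bound, or matrix concentration inequality. Apart from textbook linear algebra and probability, only basic properties of B-splines are quoted.

The individual devices are known. The analysis of the thresholds is Ueki's [5]. Our lemma is a form of the basic inequality of least squares [8], and the eigenfunction bound is classical [9]. The second-moment treatment of the Gram matrix follows Newey [10]. The closest treatment of estimated regressors is that of Cattaneo, Han, and Lin [11, Section 4], who compare the estimated and ideal designs in the same way for unpenalized series estimators. Our contribution is the reduction of the SEE theorem to these devices, and we prove each in the form needed.

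Section 2 defines the estimator and states the results. Section 3 explains how our conditions relate to those of [3], Section 4 gives two counterexamples to the printed statements, and Section 5 concludes. The proofs are in the Appendix, which does not depend on Sections 3 and 4.

## 2. Methodology and Main Results

Let $(Y_i,Z_i,X_i)$, $1\le i\le n$, be independent copies of $(Y,Z,X)$, where $Z\in\mathbb R^p$ and $X$ is a mean zero random element of $L^2[0,1]$. Let $(\lambda_k,\phi_k)$ be the eigenpairs of $\Gamma=E(X\otimes X)$, in decreasing order. The scores are $\xi_{ik}=\langle X_i,\phi_k\rangle$, and the transformed scores are $\zeta_{ik}=\Psi(\xi_{ik},\lambda_k)\in[0,1]$. The usual choice is $\Psi(\xi,\lambda)=\Phi(\xi/\sqrt\lambda)$, with $\Phi$ the standard normal distribution function. The model is

$$Y_i=Z_i^T\beta_0+\sum_{k=1}^q f_{0k}(\zeta_{ik})+\varepsilon_i,\qquad Ef_{0k}(\zeta_{ik})=0. \tag{1}$$

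Here $p$ and $q$ are fixed, and $\varepsilon_i$ is independent of $(Z_i,X_i)$ with mean zero and variance $\sigma^2$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2[0,1]$, and $\|v\|_n=|v|/\sqrt n$ for $v\in\mathbb R^n$. The vector $(\zeta_{ik})_{i\le n}$ is denoted by $\zeta_k$, and functions act on it entrywise. The positive constants $c$ and $C$ do not depend on $n$.

**2.1. Smooth-Threshold Estimating Equation.** Let $(\hat\lambda_k,\hat\phi_k)$ be the eigenpairs of $\hat\Gamma=n^{-1}\sum_iX_i\otimes X_i$, with the usual sign convention $\langle\hat\phi_k,\phi_k\rangle\ge0$. Put $\hat\zeta_{ik}=\Psi(\langle X_i,\hat\phi_k\rangle,\hat\lambda_k)$.

Let $N_1,\dots,N_L$ be the B-splines of fixed order $M$ with $K$ interior knots, where $L=K+M$, and put $b=\sqrt K(N_1,\dots,N_L)^T$. The centered bases are

$$B_k=b-m_k,\quad m_k=Eb(\zeta_{1k}),\qquad \hat B_k=b-\hat m_k,\quad \hat m_k=\frac1n\sum_i b(\hat\zeta_{ik}).$$

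If $m_k$ is known, one may take $\hat m_k=m_k$; the proofs cover both choices.

The parameter $\theta=(\beta^T,\gamma_1^T,\dots,\gamma_q^T)^T$ has $p+q$ blocks $\theta_j$, namely the coordinates of $\beta$ and the vectors $\gamma_k\in\mathbb R^L$. The centered basis functions sum to zero, so the effective parameter space is

$$\Theta=\{\theta:\mathbf 1^T\gamma_k=0\text{ for all }k\}.$$

Define $P_i=(Z_i^T,B_1(\zeta_{i1})^T,\dots,B_q(\zeta_{iq})^T)^T$, and define $\hat P_i$ in the same way from $\hat B_k(\hat\zeta_{ik})$. Let $P$ and $\hat P$ be the matrices with these rows, and let $\mathbf Y=(Y_i)_{i\le n}$. The estimating function

$$U(\theta)=\hat P^T(\mathbf Y-\hat P\theta)$$

takes its values in $\Theta$. The initial estimator $\tilde\theta$ is its root in $\Theta$. For tuning parameters $\nu=\nu_n>0$ and fixed $\tau>0$, the SEE of [3, (9)] is

$$(1-\delta_j)U_j(\theta)+\delta_j\theta_j=0,\qquad \delta_j=\min\{1,\nu/|\tilde\theta_j|^{1+\tau}\},\qquad 1\le j\le p+q. \tag{2}$$

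Its solution is denoted by $\hat\theta$, and $\hat f_k=\hat B_k^T\hat\gamma_k$. The selected set is $\mathcal A=\{j:\delta_j<1\}$. The true active set $\mathcal A_0$ consists of the blocks for which $\beta_{0j}\ne0$ or $f_{0k}\not\equiv0$.

**2.2. Asymptotic Properties.** Put $\rho=n^{-r/(2r+1)}$ and $\|\theta\|_*^2=E(P_1^T\theta)^2$. The conditions are numbered to match those of [3].

(C1) $\Psi$ is differentiable. For some $c_0<0$ and all $0<\lambda\le2\lambda_1$, it satisfies $|\partial_\xi\Psi|\le C\lambda^{c_0}$ and $|\partial_\lambda\Psi|\le C\lambda^{c_0}|\xi|$.

(C2) $E\|X\|^4<\infty$ and $\lambda_1>\dots>\lambda_{q+1}$.

(C3) $E|Z|^2<\infty$, and the spline parameter is identified uniformly in $n$:
$$|\beta|+\sum_k\|B_k^T\gamma_k\|\le C\|\theta\|_*\qquad(\theta\in\Theta).$$

(C4) $K\asymp n^{1/(2r+1)}$, and the ratio of the largest to the smallest knot spacing is bounded.

(C5) Each $f_{0k}$ belongs to $C^r[0,1]$, where $2\le r\le M$.

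**Theorem 1.** *Assume (C1)–(C5), $\nu\to0$, and $\nu/\rho^{1+\tau}\to\infty$. With probability tending to one, (2) has exactly one solution. For $k=1,\dots,q$,*

$$|\hat\beta-\beta_0|+\|\hat f_k-f_{0k}\|=O_p(\rho),\qquad \|f_{0k}(\hat\zeta_k)-f_{0k}(\zeta_k)\|_n=O_p(n^{-1/2}). \tag{3}$$

*If $\zeta_{1k}$ has a bounded density, then also $\|\hat f_k(\hat\zeta_k)-f_{0k}(\zeta_k)\|_n=O_p(\rho)$.*

In [3] the error is written $\|\hat f_{0k}(\hat\zeta_k)-f_{0k}(\zeta_k)\|$. It is evaluated in [3, (A.8)] as the $L^2[0,1]$ error of $\hat f_k$ plus the error due to the scores. Thus (3) contains the conclusion of that theorem. The last assertion covers the other natural reading, in which the whole error is measured at the sample points.

**Theorem 2.** *Under the assumptions for (3), $\Pr(\mathcal A=\mathcal A_0)\to1$.*

For the last result, let $J=\{j:\beta_{0j}\neq0\}$. Let $V$ be the matrix of residuals from regressing the columns of $\hat P$ indexed by $J$ on its active spline columns. With $F=\sum_kf_{0k}(\zeta_k)$, put

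$$D=\sigma^2(V^TV)^{-1},\qquad d_n=(V^TV)^{-1}V^TF.$$

When $\mathcal A=\mathcal A_0$, the matrix $D$ is the variance used in [3, (A.22)–(A.23)].

**Theorem 3.** *Under the assumptions for (3), if $\sigma>0$ and $J\ne\emptyset$, then*

$$D^{-1/2}(\hat\beta_J-\beta_{0J}-d_n)\xrightarrow{\mathcal L}N(0,I).$$

Theorem 3 of [3] omits $d_n$, although its proof ends with a statement centered at the conditional mean [3, (A.25)]. Example 2 shows that $d_n$ cannot be omitted in general.

## 3. Issues in the Choice of Conditions

**3.1. Assumptions That Are Relaxed.** We do not need a compact parameter space, differentiability of $X$, or the condition of [3] on differences of adjacent knot spacings. The requirement $\nu/\rho\to0$ is weakened to $\nu\to0$.

**3.2. Assumptions That Are Made Explicit.** The argument of [3] relies on the following four requirements without listing them.

*Spline approximation.* The bound [3, (A.10)] needs an approximation error of order $\rho$. The printed condition $K=O(n^{1/(2r+1)})$ allows a fixed spline space, for which even consistency fails. If $M<r$, the function $x^M$ has approximation error at least $cK^{-M}$. If smoothness is required only on $(0,1)$, then $x^{1/4}$ is allowed, and its error is at least $cK^{-3/4}$. Both lower bounds follow by rescaling knot intervals, and both are of larger order than $\rho\asymp K^{-r}$.

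*Simple eigenvalues.* These are needed for the score bound [3, (A.11)]. With tied eigenvalues, $\Gamma$ does not determine the scores in (1), even up to sign.

*Uniform identification.* The quadratic term in [3, (A.7)] is asserted to be positive and dominant. This requires a lower bound on the design, and Example 1 shows that identification for each separate $n$ is not enough.

Condition (C3) holds in the standard setting (compare Stone [12]). There $E|Z|^2<\infty$, the joint density of $(\zeta_{11},\dots,\zeta_{1q})$ is bounded away from zero and infinity, and $E\operatorname{Var}(Z_1\mid\zeta_{11},\dots,\zeta_{1q})$ is positive definite. Indeed, conditioning gives $|\beta|\le C\|\theta\|_*$, so $g_k=B_k^T\gamma_k$ satisfies $E\{\sum_kg_k(\zeta_{1k})\}^2\le C\|\theta\|_*^2$. The lower density bound then controls each $\|g_k-\int g_k\|$. The upper bound and $Eg_k(\zeta_{1k})=0$ control $\int g_k$.

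*Scale of the basis.* The scale is not specified in [3], but the proof asserts a coefficient error of order $\rho$, which corresponds to the factor $\sqrt K$ in $b$. To see this, take $p=q=1$, $f_{01}=0$, and independent nondegenerate Gaussian $Z$, $X$, and $\varepsilon$, with the usual $\Psi$. By (A.6) below, $\tilde\gamma_1$ is conditionally Gaussian with covariance at least $(c/n)I$ on a space of dimension $L-1$. Hence $|\tilde\gamma_1|\ge c\rho$ with probability tending to one. Without the factor $\sqrt K$, this coefficient would be $\sqrt K$ times larger, and [3, Theorem 2] would fail for the admissible choice $\nu=\rho^{1+\tau}\log n$. Our theorems concern the normalized basis.

## 4. Two Examples

In both examples $p=q=1$, $\beta_0=1$, $\sigma>0$, $f_{01}(x)=x-1/2$, and $\Psi(\xi,\lambda)=\Phi(\xi/\sqrt\lambda)$. The knots are equally spaced and satisfy (C4), and the basis is centered at its sample mean.

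**Example 1 (identification for each $n$ does not give the rate).** Let $X(t)\equiv\xi$, where $\xi$ has variance one and density proportional to $e^{-ax^4}$. Let $Z$ be an independent standard normal variable. The transformed score has a positive density on $(0,1)$, so the parameter in $\Theta$ is identified for every $n$.

With probability tending to one, all $\hat\zeta_{i1}$ exceed $t_n=\Phi(-C(\log n)^{1/4})=n^{-o(1)}$. Every B-spline whose support meets $[0,t_n/2]$ then gives a zero column of $\hat P$, and (2) forces its coefficient to vanish. Any solution therefore makes $\hat f_1$ constant on that interval. Hence $\|\hat f_1-f_{01}\|\ge ct_n^{3/2}$, which is not $O(\rho)$.

**Example 2 (the centering term is needed).** Let $X(t)=\xi_1+\xi_2\sqrt2\cos\pi t$, where $\xi_1\sim N(0,1)$ and $\xi_2\sim N(0,1/2)$ are independent, and let $Z=\xi_2$. Then $\|\theta\|_*^2=\beta^2/2+\|B_1^T\gamma_1\|^2$, and (C1)–(C5) hold.

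Write $\hat\zeta_{i1}=\Phi(\xi_{i1}+\eta\xi_{i1}+\alpha\xi_{i2})$. Step 1 of the Appendix shows that $\eta$ and $\alpha$ are $O_p(n^{-1/2})$. The second coordinate of the equation $\hat\Gamma\hat\phi_1=\hat\lambda_1\hat\phi_1$ gives

$$\sqrt n\,\alpha=\frac2{\sqrt n}\sum_i\xi_{i1}\xi_{i2}+o_p(1)\xrightarrow{\mathcal L}N(0,2).$$

By independence and (A.5), $|n^{-1}\sum_iZ_i\hat B_1(\hat\zeta_{i1})|=o_p(1)$. Then (A.7) gives $\|V-(Z_i)_{i\le n}\|_n=o_p(1)$, so $nD\to2\sigma^2$ in probability. The vector $F$ is the sum of $\zeta_1-\hat\zeta_1$, a combination of spline columns, and a constant of order $O_p(n^{-1/2})$. Taylor's formula and the law of large numbers now give

$$d_n=\frac2n\sum_i\xi_{i2}(\zeta_{i1}-\hat\zeta_{i1})+o_p(n^{-1/2})=-\alpha E\Phi'(\xi_1)+o_p(n^{-1/2}),$$

where $E\Phi'(\xi_1)=1/(2\sqrt\pi)$. The limit in Theorem 3 is proved conditionally on the covariates, which determine $d_n$. Therefore

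$$D^{-1/2}(\hat\beta-\beta_0)\xrightarrow{\mathcal L}N\Bigl(0,\,1+\frac1{4\pi\sigma^2}\Bigr).$$

Variance inflation from estimated scores was found earlier, for a different estimator, by Wong, Li, and Zhu [4].

## 5. Concluding Remarks

Under (C1)–(C5) and the stated tuning conditions, the SEE estimator lies within $O_p(1/n)$ of least squares on the true active set. The rate, the selection property, and the centered normal limit all come from one inequality. The estimated scores enter the proof only through (A.4) and their independence of the errors. Any other score estimator with these two properties, for instance one computed from discretely observed curves, is therefore covered.

## Appendix

### Proofs of the Main Results

We use the following standard properties of B-splines of order $M\ge2$ with bounded mesh ratio [13, 14]. The $N_l$ are continuous and nonnegative, they sum to one, at most $M$ of them are nonzero on each knot interval, and $|N_l'|\le CK$. Together with the $L^2$ stability of the basis, this gives

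$$|b(x)|^2\le K,\qquad |b(x)-b(y)|\le CK^{3/2}|x-y|,\qquad c|a|\le\|b^Ta\|\le C|a|. \tag{A.1}$$

Also, for $f\in C^r[0,1]$ with $r\le M$, there is a vector $a$ with $\sup|f-b^Ta|=O(K^{-r})$.

For a subspace $S\subseteq\Theta$, let $\Pi_S$ be the orthogonal projection of $\mathbb R^n$ onto $\hat PS$.

**Lemma.** *Suppose that $|v|\le\kappa\|\hat Pv\|_n$ for all $v\in S$, that $n\ge2\kappa^2$, and that $G$ is a matrix of operator norm at most one. Then exactly one $\theta\in S$ satisfies $U(\theta)+G\theta\perp S$. For every $\theta^*\in S$,*

$$\|\hat P(\theta-\theta^*)\|_n\le2\|\Pi_S(\mathbf Y-\hat P\theta^*)\|_n+2\kappa|\theta^*|/n. \tag{A.2}$$

*Proof.* Given a solution, put $u=\theta-\theta^*$, $t=\|\hat Pu\|_n$, and $e=\mathbf Y-\hat P\theta^*$. Orthogonality to $u$ gives

$$t^2=\frac{(\hat Pu)^Te+u^TGu+u^TG\theta^*}{n}\le t\|\Pi_Se\|_n+\frac{t^2}2+\frac{t\kappa|\theta^*|}n,$$

which proves (A.2). The condition on $\theta$ is a square linear system. By (A.2) with $\mathbf Y=0$ and $\theta^*=0$, the homogeneous system has only the zero solution. This proves existence and uniqueness. $\square$

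*Proof of Theorems 1 and 2.*

*Step 1 (scores).* Let $\omega$ be the operator norm of $\hat\Gamma-\Gamma$. Bounding it by the Hilbert–Schmidt norm gives $E\omega^2\le E\|X\|^4/n$. The min–max principle gives $|\hat\lambda_k-\lambda_k|\le\omega$, so

$$\|(\Gamma-\lambda_k)\hat\phi_k\|=\|(\Gamma-\hat\Gamma)\hat\phi_k+(\hat\lambda_k-\lambda_k)\hat\phi_k\|\le2\omega.$$

For $k\le q$ the eigenvalue $\lambda_k$ is simple and isolated. Hence the component of $\hat\phi_k$ orthogonal to $\phi_k$ has norm at most $C\omega$, and the sign convention gives $\|\hat\phi_k-\phi_k\|\le C\omega$. When $\omega\le\lambda_q/2$, (C1) yields $|\hat\zeta_{ik}-\zeta_{ik}|\le C\omega\|X_i\|$. Thus

$$\|\hat\zeta_k-\zeta_k\|_n\le C\omega\Bigl(\frac1n\sum_i\|X_i\|^2\Bigr)^{1/2} \tag{A.3}$$

with probability tending to one, and therefore

$$\|\hat\zeta_k-\zeta_k\|_n=O_p(n^{-1/2}). \tag{A.4}$$

Since $f_{0k}$ is Lipschitz, the second bound in (3) follows.

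*Step 2 (design).* Because $r\ge2$, we have $K^3/n\to0$. By (A.1) and (A.4),

$$\frac1n\sum_i|b(\hat\zeta_{ik})-b(\zeta_{ik})|^2=O_p(K^3/n),\qquad E\Bigl|\frac1n\sum_ib(\zeta_{ik})-m_k\Bigr|^2\le K/n.$$

Consequently

$$|\hat m_k-m_k|=o_p(1),\qquad \frac1n\sum_i|\hat P_i-P_i|^2=o_p(1). \tag{A.5}$$

Next, $P^TP/n-EP_1P_1^T$ is $o_p(1)$ in Frobenius norm. For its $p\times p$ block this is the law of large numbers. The variances of the other entries sum to at most $C(KE|Z|^2+K^2)/n$.

Subtracting a constant from $b^T\gamma$ changes $\gamma$ by a multiple of $\mathbf 1$, which cannot shorten $\gamma$ when $\gamma\perp\mathbf 1$. Thus, on $\Theta$, (A.1) gives $|\gamma_k|\le C\|B_k^T\gamma_k\|$, and (C3) gives $|\theta|\le C\|\theta\|_*$. It follows that, with probability tending to one,

$$\tfrac12\|\theta\|_*\le\|\hat P\theta\|_n\le2\|\theta\|_*\qquad\text{for all }\theta\in\Theta. \tag{A.6}$$

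By (C3) and (A.5), there is then a constant $\kappa$ such that, with probability tending to one,

$$|\theta|+\sum_k\|\hat B_k^T\gamma_k\|\le\kappa\|\hat P\theta\|_n\qquad\text{for all }\theta\in\Theta. \tag{A.7}$$

We work on this event from now on.

*Step 3 (bias and noise).* Choose $a_k$ with $\sup|f_{0k}-b^Ta_k|=O(\rho)$, taking $a_k=0$ if $f_{0k}\equiv0$. Let $\gamma_k^*$ be the projection of $a_k$ onto $\mathbf 1^\perp$, and let $\theta^*\in\Theta$ have components $\beta_0,\gamma_1^*,\dots,\gamma_q^*$. Its inactive blocks vanish, and $|\theta^*|\le C$ by (A.1).

We have $\hat B_k^T\gamma_k^*=b^Ta_k-\hat m_k^Ta_k$. The constant $\hat m_k^Ta_k$ is $O_p(\rho)$, by (A.4) and $Ef_{0k}(\zeta_{1k})=0$. Hence

$$\sup|\hat B_k^T\gamma_k^*-f_{0k}|=O_p(\rho). \tag{A.8}$$

With Step 1, this gives $\mathbf Y-\hat P\theta^*=\varepsilon+R$, where $\|R\|_n=O_p(\rho)$. Since $\hat P$ is independent of $\varepsilon$, we have $E\|\Pi_\Theta\varepsilon\|_n^2\le\sigma^2(p+qL)/n=O(\rho^2)$. For every subspace $S\subseteq\Theta$, therefore,

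$$\|\Pi_S(\mathbf Y-\hat P\theta^*)\|_n\le\|\Pi_\Theta\varepsilon\|_n+\|R\|_n=O_p(\rho). \tag{A.9}$$

*Step 4 (initial estimator and selection).* Apply the Lemma with $S=\Theta$ and $G=0$. By (A.7)–(A.9), both $|\tilde\theta-\theta^*|$ and $\|\hat B_k^T\tilde\gamma_k-f_{0k}\|$ are $O_p(\rho)$. In particular, the inactive blocks of $\tilde\theta$ are $O_p(\rho)$.

The active blocks are bounded away from zero with probability tending to one. This is clear for the coordinates of $\beta$. An active $f_{0k}$ has mean zero and so is not constant, and (A.1) gives

$$C|\tilde\gamma_k|\ge\inf_{s\in\mathbb R}\|\hat B_k^T\tilde\gamma_k-s\|\xrightarrow{p}\inf_{s\in\mathbb R}\|f_{0k}-s\|>0.$$

The two conditions on $\nu$ now imply that, with probability tending to one,

$$\delta_j=1\quad(j\notin\mathcal A_0),\qquad 0<\delta_j\le\tfrac12\quad(j\in\mathcal A_0). \tag{A.10}$$

This proves Theorem 2.

*Step 5 (final estimator).* On (A.10), equation (2) reads

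$$\theta_j=0\quad(j\notin\mathcal A_0),\qquad U_j(\theta)+w_j\theta_j=0\quad(j\in\mathcal A_0),$$

where $w_j=\delta_j/(1-\delta_j)\in(0,1]$. Let $G$ multiply each active block by $w_j$ and each inactive block by zero. Put $S=\{\theta\in\Theta:\theta_j=0\text{ for }j\notin\mathcal A_0\}$.

Since $U(\theta)\in\Theta$ and $w_j>0$, every solution lies in $S$. For $\theta\in S$, the active part of $U(\theta)+G\theta$ also lies in $S$, so it vanishes exactly when $U(\theta)+G\theta\perp S$. The Lemma thus gives a unique solution $\hat\theta$, and by (A.9),

$$\|\hat P(\hat\theta-\theta^*)\|_n=O_p(\rho).$$

The first bound in (3) follows from (A.7) and (A.8).

Finally, suppose that $\zeta_{1k}$ has a bounded density. Let $v\in\Theta$ have $\hat\gamma_k-\gamma_k^*$ as its $k$th spline block and zeros elsewhere. By (A.6) and (C3),

$$\|\hat Pv\|_n\le2\|v\|_*\le C\|B_k^T(\hat\gamma_k-\gamma_k^*)\|\le C\|\hat\theta-\theta^*\|_*=O_p(\rho).$$

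Together with (A.8) and Step 1, this proves the last assertion of Theorem 1. $\square$

*Proof of Theorem 3.* Let $S$ and $G$ be as in Step 5, and let $\theta^\circ$ be the least squares estimator over $S$. The Lemma with $G$ replaced by zero gives $|\theta^\circ|=O_p(1)$. Since $\Pi_S(\mathbf Y-\hat P\theta^\circ)=0$, taking $\theta^\circ$ as the comparison point in (A.2) gives $|\hat\theta-\theta^\circ|=O_p(1/n)$.

By (A.7), $V$ has full column rank, and partitioned regression gives $\beta_J^\circ=\beta_{0J}+d_n+(V^TV)^{-1}V^T\varepsilon$. Also $D^{-1/2}=O_p(\sqrt n)$, because $\operatorname{tr}V^TV\le\sum_i|Z_i|^2$. Writing $V_i^T$ for the rows of $V$, we obtain

$$D^{-1/2}(\hat\beta_J-\beta_{0J}-d_n)=\sum_ih_i\frac{\varepsilon_i}{\sigma}+o_p(1),\qquad h_i=(V^TV)^{-1/2}V_i.$$

Here $\sum_ih_ih_i^T=I$. We finish with the usual leverage argument [15]. The columns of $V$ lie in $\hat P\Theta$, so (A.7) gives

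$$|h_i|^2\le\sup_{0\ne\theta\in\Theta}\frac{(\hat P_i^T\theta)^2}{n\|\hat P\theta\|_n^2}\le\frac{\kappa^2|\hat P_i|^2}{n}\le\frac{C(|Z_i|^2+K)}n.$$

Since $E|Z|^2<\infty$, it follows that $\max_i|h_i|=o_p(1)$. The errors are independent and identically distributed with finite variance, so the Lindeberg theorem applies conditionally on the covariates and gives the limit $N(0,I)$. $\square$
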